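# Few Essentially Different Solutions in Many-to-Many Non-bipartite Stable Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the solution space of Stable Fixtures, the many-to-many version of Stable Roommates, under strict preferences. An instance can have exponentially many stable matchings and generalised stable partitions, and optimising over them is NP-hard. We prove that only boundedly many of them are essentially different. For every instance with $n$ agents and every $\varepsilon\in(0,1]$, the solutions fall into $2^{O(1/\varepsilon)}$ classes, and within each class all solutions agree outside a common set of at most $\varepsilon n^2$ pairs. An exactly stable representative of every class can be computed in total time $2^{O(1/\varepsilon)}n^{O(1)}$. The exponent is optimal up to a constant factor for $1/n\le\varepsilon\le 1/100$. For an arbitrary acceptability graph, we determine the worst-case trade-off up to logarithmic factors and $O(n\log n)$ pairs.

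We then consider minimum egalitarian cost. We give a polynomial-time 2-approximation for all capacities, answering a question of Glitzner and Manlove. For complete lists and uniform capacity $c$, we give a $(1+\varepsilon)$-approximation in time $2^{O(\min\{n,\,n^2/(\varepsilon c^2)\})}n^{O(1)}$. This is a polynomial-time approximation scheme when $c=\Omega(n/\sqrt{\log n})$. For nondecreasing, efficiently computable $c(n)$, Gap-ETH excludes such a scheme when $c=o(n/\sqrt{\log n})$, and the Unique Games Conjecture makes every constant factor below 2 NP-hard when $c\le n^{1-\delta}$ for a fixed $\delta>0$.

## 1 Introduction

In the Stable Roommates problem (SR) of Gale and Shapley [8], agents rank one another and must be paired so that no two of them would leave their partners for each other. Irving and Scott [13] introduced Stable Fixtures (SF), in which each agent may have several partners. Neither problem always has a stable matching. Tan [20] explained the obstruction for SR through stable partitions. Glitzner and Manlove [10] recently extended his theory to SF through *generalised stable partitions* (GSPs), which always exist and correspond to stable half-matchings.

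Once existence is understood, the next question is how much choice stability leaves and whether that choice can be made well. The known answers are discouraging. There can be exponentially many solutions, and finding one of minimum egalitarian cost is NP-hard [6, 9]. Glitzner and Manlove therefore use integer programs, which they find to be slowest when capacities are an intermediate fraction of the number of agents. They ask for a constant-factor approximation.

This paper shows that large capacities make the choice much simpler. Counting solutions treats a change of four pairs in the same way as a reorganisation of the whole market. If we distinguish solutions only when they differ on a fixed fraction of all pairs, their number is bounded by a constant. The constant does not depend on the preferences, the capacities or the number of agents.

### 1.1 Contributions

All preferences are strict. Each result holds both for stable matchings and for GSPs.

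- **Structure.** The solutions of any instance with $n$ agents can be split by $t$ adaptive yes/no questions into classes, each leaving at most $256n^2/t$ pairs undecided. The classes and their representatives can be computed in time $2^tn^{O(1)}$ (Theorem 4.3). The trade-off is optimal up to constants for $t=O(n)$ with a small enough implied constant (Corollary 4.9).
- **Sparse markets.** Let $\sigma_k(G)$ be the largest $\sigma$ such that the acceptability graph $G$ has $k$ disjoint sets of agents, each spanning at least $\sigma/k$ pairs. Then $O(k\log^2n)$ questions leave $O((\sigma_k(G)+n)\log n)$ pairs undecided (Theorem 4.6). Conversely, if $\sigma_k(G)\ge 8n$, some instance on $G$ has $2^{\Omega(k)}$ stable matchings at pairwise distance $\Omega(\sigma_k(G))$ (Theorem 4.8).
- **Approximation.** Every efficiently computable objective with bounded change per pair has an additive approximation scheme (Theorem 5.1). For egalitarian cost with complete lists and capacities at least $c$, this gives a $(1+\varepsilon)$-approximation in time $2^{O(\min\{n,\,n^2/(\varepsilon c^2)\})}n^{O(1)}$ (Theorem 5.2). A factor of 2 is achievable in polynomial time for all lists and capacities (Theorem 5.3).
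- **Lower bounds.** Consider complete lists and a nondecreasing, efficiently computable uniform capacity $c(n)$. Under Gap-ETH, the exponent $\min\{n,n^2/c^2\}$ is necessary for small fixed $\varepsilon$ whenever it is $\omega(\log n)$. Under the Unique Games Conjecture, improving the factor 2 is NP-hard for $c\le n^{1-\delta}$ (Theorem 5.5).

### 1.2 Structure of the Paper

Section 2 gives definitions and related work. Section 3 describes solutions by cutoffs and shows how to compute with them. Section 4 proves the structural theorems and their tightness. Section 5 contains the algorithms and lower bounds for optimal solutions, and Section 6 lists open problems.

## 2 Background

### 2.1 Stable Fixtures and Generalised Stable Partitions

We allow incomplete lists and zero capacities.

**Definition 2.1 (SF Instance).** An instance $I=(A,\succ,c)$ consists of a set $A$ of $n\ge2$ agents, a simple *acceptability graph* $G$ on $A$, a strict ranking $\succ_u$ of the neighbours of each agent $u$, and integer capacities $0\le c_u\le n-1$. The edges of $G$ are called *pairs*. The lists are *complete* if $G$ is complete. SR is the case in which all capacities are 1.

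**Definition 2.2 (Stability).** A *half-matching* assigns $x_{uw}\in\{0,\frac12,1\}$ to each pair so that the *load* $\sum_wx_{uw}$ of each agent $u$ is at most $c_u$. It is *stable* if every pair $uw$ with $x_{uw}<1$ has an end, say $u$, with $\sum_{w'\succeq_uw}x_{uw'}=c_u$. A *stable matching* is a stable half-matching with values in $\{0,1\}$.

GSPs correspond to stable half-matchings [10, Theorem 4.1], and we work with the latter. Throughout, **solution** may be read either as "stable half-matching" or as "stable matching", provided that one reading is fixed. Under the second reading there may be no solution, which our algorithms detect.

**Definition 2.3.** The *distance* between two solutions is $\|x-y\|=\sum_{uw}|x_{uw}-y_{uw}|$. A pair is *undecided* in a set $\mathcal F$ of solutions if its value is not constant on $\mathcal F$. The *egalitarian cost* of $x$ is
$$\operatorname{cost}(x)=\sum_{uw}x_{uw}\bigl(\operatorname{rank}_u(w)+\operatorname{rank}_w(u)\bigr).$$

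The distance between two members of $\mathcal F$ is at most the number of undecided pairs. Solutions of one instance can be very far apart.

**Example 2.4.** Take four blocks $B_1,\dots,B_4$ of $n/4$ agents, all with capacity $n/4$. Each member of $B_i$ ranks $B_{i+1}$ first, then $B_{i-1}$, and then everyone else, with indices modulo 4. Both $(B_1\times B_2)\cup(B_3\times B_4)$ and $(B_2\times B_3)\cup(B_4\times B_1)$ are stable matchings. Their distance is $n^2/4$.

### 2.2 The Number of Solutions

The closest earlier result is that of Karlin, Oveis Gharan and Weber [14], who proved that a one-to-one bipartite instance has $2^{O(n)}$ stable matchings. The base was later improved [18, 22].

We take from [14] the idea of branching on a choice for which both outcomes force many other choices. Among $m$ rotations, they find one that forces $\Omega((m/n)^{3/2})$ others either way. With that exponent, the number of branchings needed to reach $\varepsilon n^2$ undecided choices still grows with $n$. We obtain the exponent 2, for arbitrary capacities and without a bipartition, and this removes the dependence on $n$.

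For sparse graphs we use repeated peeling and a growth argument. These are modelled on the height tables of Milans [17] and their use by Bucić et al. [2] to find monotone paths in edge-ordered graphs.

### 2.3 Optimal Solutions

Feder [6] showed that egalitarian SR is as hard as Vertex Cover, and our lower bound enlarges his type of gadget. Factor-2 approximations for SR are known [6, 12, 21], as are parameterised exact algorithms [4]. Approximation schemes for dense problems go back to work such as that of Arora, Karger and Karpinski [1]. Their general method satisfies constraints approximately, whereas one blocking pair destroys stability.

We use the following published results.

**Theorem 2.5 ([7]).** *Given an SR instance, possibly with incomplete lists, and a set of forbidden pairs, one can in polynomial time find a stable matching that contains no forbidden pair, or report that none exists. Forbidden pairs may still block.*

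**Theorem 2.6 ([19, 12]).** *A set of Boolean vectors that is closed under coordinatewise majority is the set of models of the clauses with at most two literals that it satisfies. Given a satisfiable 2-CNF formula with nonnegative variable weights, one can in polynomial time find a model whose true variables have at most twice the minimum total weight.*

Write $\operatorname{vc}(H)$ for the size of a minimum vertex cover of a graph $H$, and let $\nu$ be its number of vertices.

**Theorem 2.7 ([15]).** *Under the Unique Games Conjecture, for every $\eta>0$ it is NP-hard to distinguish $\operatorname{vc}(H)\le(\frac12+\eta)\nu$ from $\operatorname{vc}(H)\ge(1-\eta)\nu$.*

Gap-ETH [5, 16] asserts that no subexponential-time algorithm distinguishes satisfiable 3-CNF formulas with linearly many clauses from those in which every assignment violates some fixed fraction of the clauses. By the textbook reduction to Vertex Cover, it implies that for some $\gamma>0$ no $2^{o(\nu)}$-time algorithm estimates $\operatorname{vc}(H)$ within $\gamma\nu$.

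## 3 Cutoffs and Switches

### 3.1 A Common Model for Matchings and Half-Matchings

Put $q=1$ if solutions are stable matchings and $q=2$ if they are stable half-matchings. Form a multigraph instance $J$ by replacing each pair with $q$ parallel *edges*, which both ends rank consecutively and in the same order. Give $u$ capacity $qc_u$.

For a set $M$ of edges, let $M(u)$ be its edges at $u$, and call $u$ *full* if $|M(u)|=qc_u$. A set $M$ that respects the capacities is a stable matching of $J$ if every edge outside $M$ has an end that is full with better edges.

**Lemma 3.1.** *Let $x_{uw}$ be $1/q$ times the number of copies of $uw$ in $M$. Then $M\mapsto x$ is a bijection from the stable matchings of $J$ to the solutions of $I$.*

*Proof.* Only $q=2$ needs an argument. A stable $M$ cannot contain the second copy of a pair without the first, since neither end would be full with edges better than the first. So consider sets $M$ that always use the first copy before the second. These correspond bijectively to half-matchings. If $x_{uw}<1$, then $u$ is full with edges better than the first missing copy exactly when $\sum_{w'\succeq_uw}x_{uw'}=c_u$. Those edges are then also better than any later copy. Hence the two stability conditions agree. ∎

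We identify solutions with stable matchings of $J$ from now on. Agent $u$ *accepts* an incident edge $e$ in $M$ if it holds fewer than $qc_u$ edges better than $e$, and *rejects* $e$ otherwise. The accepted edges form an initial segment of its list. The length $\tau_u(M)$ of this segment is the *cutoff* of $u$. In a solution $M$,
$$e\in M\iff\text{both ends accept }e.\tag{1}$$
An agent that rejects any edge is full. If $u$ is full and $c_u>0$, then $\tau_u(M)$ is the position of its worst edge.

### 3.2 Opposition of Interests

The first lemma is a form of the classical opposition of interests and of the Rural Hospitals Theorem [10, 11, 13]. We include the short proof.

**Lemma 3.2.** *Let $M,M'$ be solutions, and let $s_u$ be the sign of $\tau_u(M')-\tau_u(M)$. Every edge of $M\triangle M'$ has one end of sign $+1$ and one of sign $-1$. Moreover, $|M(u)|=|M'(u)|$ for every $u$.*

*Proof.* By (1), an edge of $M'\setminus M$ has an end of sign $+1$, and an edge of $M\setminus M'$ has an end of sign $-1$. Therefore
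$$\sum_us_u\bigl(|M'(u)|-|M(u)|\bigr)=\sum_{e=uw\in M\triangle M'}|s_u+s_w|.$$
If $s_u=+1$ then $u$ is full in $M$, and if $s_u=-1$ then $u$ is full in $M'$. So no term on the left is positive, and every term on both sides vanishes. This proves the first claim, and the second for agents with $s_u\ne0$. An agent with $s_u=0$ meets no edge of $M\triangle M'$. ∎

**Definition 3.3 (Switch).** A *switch* $(e,u)$ consists of an edge $e$ that belongs to some solution and an end $u$ of $e$. Its *question* is "does $u$ accept $e$?".

Each pair of agents carries at most four switches. The question of a switch asks about the cutoff of $u$. The key fact is that it is equally a question about the cutoff of the other end.

**Lemma 3.4.** *Let $(e,u)$ be a switch with $e=uw$. If $u$ accepts $e$ in a solution $M$ and rejects $e$ in a solution $M'$, then $\tau_u(M)>\tau_u(M')$ and $\tau_w(M)<\tau_w(M')$.*

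*Proof.* The first inequality is immediate. If $e\in M$, the second follows from Lemma 3.2.

Otherwise $w$ rejects $e$ in $M$. Let $K$ be a solution containing $e$. Then $\tau_w(M)<\tau_w(K)$. Also $e\in K\setminus M'$ and $\tau_u(K)>\tau_u(M')$, so Lemma 3.2 gives $\tau_w(K)<\tau_w(M')$. ∎

### 3.3 Computing with Cutoff Constraints

We use a reduction to SR of the kind introduced by Cechlárová and Fleiner [3]. Build an SR instance $R$ as follows.

- Each agent $u$ has $qc_u$ numbered *seats*.
- Each edge $e=uw$ has six agents in the cyclic order $e_u,e_1,e_2,e_w,e_3,e_4$. Each ranks its successor first and its predecessor last.
- Between these two entries, $e_u$ lists the seats of $u$ in numerical order, and $e_w$ lists those of $w$.
- Each seat of $u$ ranks the agents $e_u$ as $u$ ranks the edges $e$.

**Lemma 3.5.** *In a stable matching of $R$, the edges $e$ for which $e_u$ and $e_w$ occupy seats form a solution $M$. Seat $j$ of $u$ holds the $j$th best edge of $M(u)$, and is empty if there is none. Every solution arises in this way.*

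*Proof.* Every agent of a six-cycle is matched, since otherwise it blocks with its predecessor. The pairs used inside the cycle are therefore one of
$$\{e_1e_2,\ e_3e_4\},\qquad\{e_ue_1,\ e_2e_w,\ e_3e_4\},\qquad\{e_1e_2,\ e_we_3,\ e_4e_u\}.$$
In the first case $e_u$ and $e_w$ both occupy seats. In the second $e_w$ has its last choice, so every seat of $w$ holds an edge better than $e$. The third case is symmetric. Thus $M$ is stable. If $e_u$ occupied a seat while an earlier seat was empty or held a worse edge, then $e_u$ would block with the earlier seat. This gives the stated order.

Conversely, let $M$ be a solution. Seat its edges in order. For $e\notin M$, use the second configuration if $w$ rejects $e$, and the third otherwise. No cycle pair blocks, because every cycle agent is matched and ranks its predecessor last. Any seat that $e_u$ prefers to its partner holds an edge better than $e$, so no pair involving a seat blocks. ∎

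**Corollary 3.6.** *Given lower and upper bounds on any of the cutoffs, one can in polynomial time find a solution that satisfies them, or report that none exists.*

*Proof.* Find one solution using Theorem 2.5 and Lemma 3.5. By Lemma 3.2, it tells us which agents are full in all solutions. An agent that is not full, or has capacity zero, has a constant cutoff. For any other agent, the cutoff is the position of the edge in its last seat. Forbid the partners of that seat that violate the bounds, and apply Theorem 2.5 again. ∎

## 4 Structural Results

Let $\mathcal F$ be a nonempty set of solutions. A switch is *live* in $\mathcal F$ if its question has both answers in $\mathcal F$. Let $m=m(\mathcal F)$ be the number of live switches, so $m<2n^2$. By (1), every undecided pair carries a live switch. It therefore suffices to make $m$ small.

A live switch divides $\mathcal F$ into two nonempty *sides*. We treat sides of different switches as different objects, even if they are equal as sets. The *strength* of a side $X$ is the number of sides that contain $X$, including $X$ itself. These sides belong to different switches, and those are exactly the live switches of $\mathcal F$ that are not live in $X$. Hence
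$$m(X)=m(\mathcal F)-\operatorname{strength}(X).\tag{2}$$

We arrange the $2m$ sides as the edges of a bipartite multigraph $\Gamma$ with nodes $u^+$ and $u^-$ for each agent $u$. For a live switch $(e,u)$ with $e=uw$, the accepting side joins $u^+$ to $w^-$, and the rejecting side joins $u^-$ to $w^+$.

**Lemma 4.1.** *The sides at any node of $\Gamma$ are nested. Any two nodes are joined by at most four sides, and $\deg(u^+)=\deg(u^-)$ for every $u$.*

*Proof.* By Lemma 3.4, every side at $v^+$ has the form $\{M\in\mathcal F:\tau_v(M)\ge\theta\}$, and every side at $v^-$ has the form $\{M\in\mathcal F:\tau_v(M)\le\theta\}$. Each live switch on a pair $uw$ contributes one side to $u^+w^-$ and one to $u^-w^+$, which gives the other claims. ∎

We may thus speak of the *largest* sides at a node, breaking ties arbitrarily. Both of our upper bounds concern the following procedure, started with the set of all solutions.

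> **Algorithm 1.** $\mathrm{Split}(\mathcal F,t)$
>
> 1. If $t=0$ or no switch is live in $\mathcal F$, output $\mathcal F$ as a class, together with one of its members, and return.
> 2. Choose a live switch whose sides $X,Y$ maximise $\min\{\operatorname{strength}(X),\operatorname{strength}(Y)\}$.
> 3. Call $\mathrm{Split}(X,t-1)$ and $\mathrm{Split}(Y,t-1)$.

Each set $\mathcal F$ is stored as a list of cutoff bounds. By (1) and Corollary 3.6, we can list all switches and test whether a switch is live in such a set. Strengths then follow from (2). So each call takes polynomial time apart from its recursive calls.

### 4.1 A Bound for All Instances

**Lemma 4.2.** *If $m\ge1$, some live switch has two sides of strength at least $m^2/(256n^2)$.*

*Proof.* Every strength is at least 1, so we may assume $m\ge8n$. Put $h=\lceil m/(8n)\rceil$.

Perform two rounds of peeling on $\Gamma$. In each round, every node marks its $h$ largest remaining sides, or all of them if it has fewer. All marked sides are then deleted. At most $4nh<m$ sides are deleted in total, so both sides of some switch survive.

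Let $X$ be any surviving side, and let $a$ be one of its ends. In the second round $a$ marked $h$ sides, and all of them contain $X$. Their other ends include at least $h/4$ distinct nodes.

Each such node $b$ meets a side that contains $X$ and survived the first round. So $b$ marked $h$ sides in the first round, and these also contain $X$. The nodes $b$ all lie in one part of the bipartition of $\Gamma$, so no side is counted twice. Therefore $X$ has strength at least $h^2/4\ge m^2/(256n^2)$. ∎

We can now prove the main result.

**Theorem 4.3.** *Let $I$ be an SF instance with $n$ agents, and let $t\ge1$ be an integer. In time $2^tn^{O(1)}$, Algorithm 1 partitions the solutions of $I$ into at most $2^t$ classes and finds a member of each. Every class has at most $256n^2/t$ undecided pairs.*

*Proof.* Only the last claim remains to be shown. Suppose that one question reduces the number of live switches from $m$ to $m'>0$. By (2) and Lemma 4.2,
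$$\frac1{m'}-\frac1m\ \ge\ \frac{m-m'}{m^2}\ \ge\ \frac1{256n^2}.$$
A class therefore has either no live switch or at most $256n^2/t$ of them. ∎

Taking $t=\lceil256/\varepsilon\rceil$ gives the statement in the abstract. At the other extreme, the simply exponential bound of [14] holds for all capacities, even though a solution may contain $\Theta(n^2)$ pairs.

**Corollary 4.4.** *An SF instance with $n$ agents has at most $2^{32n}$ solutions, and they can be listed in time $2^{O(n)}$.*

*Proof.* After $16n$ questions at most $16n$ switches are live. Each further question removes at least one, and a class with no live switch has a single member. ∎

### 4.2 Arbitrary Acceptability Graphs

In a sparse market, an error of $\varepsilon n^2$ pairs may exceed the number of acceptable pairs. The right measure is then how well the graph splits into separate markets. Write $e(S)$ for the number of pairs of $G$ inside a set $S$. For an integer $k\ge1$, define
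$$\sigma_k(G)=\max\Bigl\{k\cdot\min_ie(S_i)\ :\ S_1,\dots,S_k\subseteq A\text{ pairwise disjoint}\Bigr\}.$$
Put $L=\lceil\log_2(8n^2)\rceil$.

**Lemma 4.5.** *If $m>2048L(\sigma_k(G)+n)$, some live switch has two sides of strength at least $\beta=m/(512kL)$.*

*Proof.* Call a side *weak* if its strength is below $\beta$. Suppose that every live switch has a weak side, so that there are at least $m$ weak sides. We will construct disjoint sets of agents that contradict the definition of $\sigma_k(G)$.

For a node $a$ put $h(a)=\lceil\deg_\Gamma(a)/(16L)\rceil$, and extend $h$ additively to sets of nodes. The degrees in $\Gamma$ sum to $4m<8n^2$. A side *meets* a set of agents if one of its ends is a node of one of those agents.

*Finding one set.* Suppose that the sets chosen so far meet at most $m/2$ sides. Let $\Gamma'$ consist of the weak sides that meet none of them. It has at least $m/2$ sides.

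Perform $L$ rounds of peeling on $\Gamma'$, in each of which node $a$ marks its $h(a)$ largest remaining sides. The number of sides deleted is at most
$$L\sum_ah(a)\le m/4+2nL<m/2.$$
So some side $X$ survives. Let $T_0$ consist of one end of $X$. For $0\le i<L$, let $E_i$ be the set of sides marked in round $L-i$ by nodes of $T_i$. Let $T_{i+1}$ be $T_i$ together with all ends of these sides.

We claim that every node of $T_i$ has an incident side that contains $X$ and is still present after round $L-i$. This holds for $i=0$. If it holds for $i$, then each $a\in T_i$ marked exactly $h(a)$ sides in round $L-i$, and by Lemma 4.1 they all contain $X$. These sides were present after round $L-i-1$, which proves the claim for $i+1$.

A side is marked by at most two nodes, and $X$ is weak. Hence
$$h(T_i)/2\le|E_i|<\beta\qquad(0\le i<L).$$
We have $h(T_0)\ge1$ and $h(T_L)\le4m<2^L$, so $h(T_{i+1})\le2h(T_i)$ for some $i<L$. Let $S$ be the set of agents with a node in $T_{i+1}$, and put $b(S)=|E_i|$. The set $S$ is disjoint from the earlier sets. The number of sides of $\Gamma$ that meet it is at most
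$$2\sum_{a\in T_{i+1}}\deg_\Gamma(a)\le32L\,h(T_{i+1})\le128L\,b(S).$$
The sides in $E_i$ all contain $X$, so they belong to distinct switches. Thus $e(S)\ge b(S)/4$.

*Combining the sets.* Repeat the construction until the chosen sets meet more than $m/2$ sides. Then
$$\sum_Sb(S)>\frac m{256L}=2k\beta,$$
and every term is below $\beta$. Merge the sets greedily, closing a group as soon as its total reaches $\beta$. Each closed group has total below $2\beta$, so at least $k$ groups are closed. Each of them spans at least $\beta/4$ pairs. Therefore $\sigma_k(G)\ge k\beta/4=m/(2048L)$, a contradiction. ∎

**Theorem 4.6.** *Let $I$ have acceptability graph $G$, and let $k\ge1$. With $t=512kL^2$, every class produced by Algorithm 1 has at most $2048L(\sigma_k(G)+n)$ undecided pairs.*

*Proof.* While $m$ exceeds the stated bound, each question multiplies it by at most $1-1/(512kL)$, by Lemma 4.5. This cannot continue for $t$ questions and leave $m$ above the bound, because $2n^2e^{-L}<1$. ∎

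In particular, a polylogarithmic number of questions can decide almost all pairs of a sparse market.

**Corollary 4.7.** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1$ and $\lambda\ge1$. Let $G$ be $\Delta$-regular with second largest eigenvalue at most $\lambda$, where $\Delta\ge C\lambda\log n/\varepsilon$. Then the solutions of any instance on $G$ fall into $2^{O(\log^3n/\varepsilon)}$ classes, each leaving at most an $\varepsilon$ fraction of the pairs of $G$ undecided.*

*Proof.* The eigenvalue bound gives $e(S)\le\Delta|S|^2/(2n)+\lambda|S|/2$. One of any $k$ disjoint sets has at most $n/k$ agents, so $\sigma_k(G)\le(\Delta/k+\lambda)n/2$. Apply Theorem 4.6 with $k=\lceil C\log n/\varepsilon\rceil$. ∎

### 4.3 Tightness

Disjoint sets of agents can host independent choices like the one in Example 2.4. This gives a converse to both theorems.

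**Theorem 4.8.** *If $\sigma=\sigma_k(G)\ge8n$, some instance with acceptability graph $G$ has at least $e^{k/16}$ stable matchings at pairwise distance at least $\sigma/32$.*

*Proof.* Take $k$ disjoint sets that each span at least $\sigma/k$ pairs. At least $k/2$ of them have at most $2n/k$ agents. Keep only these, and let $k'$ be their number.

In each set choose a bipartite subgraph with at least half of its pairs. Remove cycles from it one at a time until a forest remains. The removed cycles contain at least $\sigma/(2k)-2n/k\ge\sigma/(4k)$ pairs. Orient each cycle cyclically, so that every agent has equal in-degree and out-degree.

Each agent ranks its out-neighbours first, then its in-neighbours, and then its other neighbours. Its capacity is its out-degree, which is zero if it lies on no cycle.

In each set, independently, select all cycle pairs directed from the first part to the second, or all those directed the other way. Every agent is then full. An unselected cycle pair has an end that holds its best possible partners. Any other unselected pair is ranked by both ends below all their partners. So all $2^{k'}$ selections are stable.

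By Hoeffding's inequality, a Hamming ball of radius $k'/4$ contains at most an $e^{-k'/8}$ fraction of $\{0,1\}^{k'}$. We can therefore greedily choose at least $e^{k'/8}$ selections, any two of which differ in at least $k'/4\ge k/8$ sets. Their distances are at least $(k/8)\cdot\sigma/(4k)$. ∎

**Corollary 4.9.** *For $1\le k\le n/20$, some instance with $n$ agents and complete lists has at least $e^{k/16}$ stable matchings at pairwise distance at least $n^2/(80k)$. Hence, for $1/n\le\varepsilon\le1/100$, the worst-case number of classes needed to leave at most $\varepsilon n^2$ pairs undecided in each is $2^{\Theta(1/\varepsilon)}$.*

*Proof.* We have $\sigma_k(K_n)\ge k\binom{\lfloor n/k\rfloor}2\ge 2n^2/(5k)\ge8n$, so Theorem 4.8 applies. For $k=\lfloor1/(100\varepsilon)\rfloor$, no two of the resulting matchings can share a class. Theorem 4.3 gives the upper bound. ∎

## 5 Approximating Optimal Solutions

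All algorithms in this section return exactly stable solutions for the given capacities.

### 5.1 Approximation Schemes

**Theorem 5.1.** *Let $f$ be a polynomial-time computable function on the solutions of $I$ with $|f(x)-f(y)|\le\Lambda\|x-y\|$. For every integer $t\ge1$, a solution whose value is within $256\Lambda n^2/t$ of the minimum of $f$ can be found in time $2^tn^{O(1)}$. The same holds for the maximum.*

*Proof.* Return the best representative from Theorem 4.3. An optimal solution is within distance $256n^2/t$ of the representative of its class. ∎

The function $f$ need not be linear or related to the preferences, and the same representatives serve all objectives. Examples include total weight with pair weights in $[0,1]$, distance from a previous matching, and the largest rank sum among several groups of agents.

For egalitarian cost, the additive guarantee becomes multiplicative. Let $\ell$ be the average load of the agents. By Lemma 3.2 it is the same in every solution, so it can be computed in advance.

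**Theorem 5.2.** *Let $0<\varepsilon\le1$ and $\ell>0$. A solution whose egalitarian cost is at most $1+\varepsilon$ times the minimum can be found in time*
$$2^{O(\min\{n,\ n^2/(\varepsilon\ell^2)\})}\,n^{O(1)}.$$
*If the lists are complete and every capacity is at least $c\ge1$, then $\ell\ge c/2$.*

*Proof.* An agent with load $y$ has rank sum at least $y^2/2$. By convexity, every solution costs at least $n\ell^2/2$. Apply Theorem 5.1 with $\Lambda=2n$ and $t=\lceil1024n^2/(\varepsilon\ell^2)\rceil$. If $t>32n$, use Corollary 4.4 to find an exact optimum instead.

For the last claim, agents with load below $c$ are not full, so any two of them are fully matched to each other. If there are at most $n/2$ such agents, then $\ell\ge c/2$. Otherwise each of them has load at least $(n-1)/2\ge c/2$, and again $\ell\ge c/2$. ∎

For complete lists and $c=\Omega(n)$, the running time is $2^{O(1/\varepsilon)}n^{O(1)}$. This covers the capacities near $n/4$, $n/2$ and $3n/4$ in the experiments of [10]. For fixed $\varepsilon$, the running time remains polynomial down to $c=\Omega(n/\sqrt{\log n})$.

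### 5.2 A Constant Factor for All Capacities

The constant factor requested in [10] follows by combining Lemma 3.5 with the known method for SR [6, 12].

**Theorem 5.3.** *For arbitrary lists and capacities, a solution whose egalitarian cost is at most twice the minimum can be found in polynomial time, whenever a solution exists.*

*Proof.* We work in $R$, whose stable matchings all match the same agents. For each matched agent $a$ and each position $r$, let $z_{a,r}$ be true when the partner of $a$ has position at least $r$.

We first recall why these vectors are closed under majority (see also [11, 21]). Given three stable matchings, assign each matched agent its median partner. Suppose that $a$ is assigned $b$, so that $ab$ lies in one of the three. By Lemma 3.2, in each of them $a$ does better than $b$ exactly when $b$ does worse than $a$, and vice versa. So $b$ is assigned $a$. If a pair blocked the resulting matching, each end would prefer the other to its situation in at least two of the three matchings. The pair would then block one of them.

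By Theorem 2.6, the vectors are the models of their valid clauses with at most two literals. Violating such a clause restricts the partners of at most two agents, so validity can be tested using Theorem 2.5. We can thus construct the formula in polynomial time.

A seat holding the edge in position $r$ contributes $\lceil r/q\rceil/q$ to the egalitarian cost, and this is nondecreasing in $r$. The cost is therefore a nonnegative linear combination of the variables of the seats. Apply the second part of Theorem 2.6. ∎

### 5.3 Lower Bounds for Uniform Capacities

For $n$ agents and uniform capacity $c$, put $\kappa=\min\{n,n^2/c^2\}$. We show that such instances can encode Vertex Cover on $\Omega(\kappa)$ vertices.

**Lemma 5.4.** *Let $H$ be a graph with $\nu\ge1$ vertices, and fix a rational $0<\eta\le1/100$. Let $n$ be even, let $1\le c\le n-1$, and suppose that $\kappa\ge32\nu/\eta^2$. In time $n^{O(1)}$ one can construct a number $U>0$ and an instance with $n$ agents, complete lists and uniform capacity $c$. The instance has a stable matching, and its minimum egalitarian cost $\mathrm{OPT}$ satisfies*
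$$\operatorname{vc}(H)\le\mathrm{OPT}/U\le\operatorname{vc}(H)+24\eta\nu.$$

*Proof.* The hypothesis gives $c\le\eta n$. Put $d=\lceil c^2/(\eta n)\rceil$, so that $1\le d\le c$ and $d\le2n/(\eta\kappa)$. Let $H'$ consist of $j=\lfloor n/(8d\nu)\rfloor$ disjoint copies of $H$, and let $N=j\nu$. Since $n/(8d\nu)\ge2/\eta$, we have
$$n/16\le dN\le n/8,\qquad2d\nu\le\eta n/4.$$

*Construction.* For each vertex $v$ of $H'$, create blocks $P_v^1,P_v^2,Q_v^1,Q_v^2$ of $d$ agents each. Write $P_v=P_v^1\cup P_v^2$ and $Q_v=Q_v^1\cup Q_v^2$. There are between $n/4$ and $n/2$ block agents. The remaining agents form a set $Z$ of even size at least $n/2$.

Call a pair *special* if it lies in $P_v\times Q_v$ for some $v$, or in $P_v\times P_w$ for an edge $vw$ of $H'$. Each agent is in at most $2d\nu$ special pairs.

Let $F$ be the union of a $c$-regular graph on $Z$ and a $(c-d)$-regular graph on the block agents that avoids the special pairs. Both can be built by removing perfect matchings one at a time. Indeed, at every step fewer than $2\eta n$ potential partners are unavailable to each agent, so Dirac's theorem applies.

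The lists are shown in Table 1. The order within each entry is arbitrary, and all remaining agents follow at the end.

**Table 1.** Preference lists for $i\in\{1,2\}$, from best to worst.

| Agent in | First | Second | Third | Fourth |
|---|---|---|---|---|
| $P_v^i$ | neighbours in $F$ | $Q_v^i$ | all $P_w$ with $vw\in E(H')$ | $Q_v^{3-i}$ |
| $Q_v^i$ | neighbours in $F$ | $P_v^{3-i}$ | $Z$ | $P_v^i$ |
| $Z$ | neighbours in $F$ | | | |

Put $W=2d^2|Z|\ge d^2n$ and $U=jW$.

*From a cover to a matching.* For a vertex cover $C$ of $H'$, let $M_C$ consist of $F$, the pairs $P_v^i\times Q_v^i$ for $v\in C$, and the pairs $P_v^i\times Q_v^{3-i}$ for $v\notin C$. Every agent has $c$ partners.

The agents in $Z$, in $P_v$ for $v\in C$, and in $Q_v$ for $v\notin C$ hold their $c$ best choices. Every special pair and every pair meeting $Z$ has such an end. Any other unmatched pair is ranked by both ends below all their partners. So $M_C$ is stable.

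The pairs of $F$ cost at most $nc^2\le\eta dn^2\le16\eta WN$. The other pairs contribute $4d^2N$ ranks. Each is at most $c+2d\nu\le2\eta n$, apart from an additional $|Z|$ in the $2d^2$ ranks given by $Q_v$ for each $v\in C$. Hence
$$\operatorname{cost}(M_C)\le W(|C|+24\eta N).$$
This proves the upper bound on $\mathrm{OPT}$.

*From a solution to a cover.* Let $M_0$ be the matching above for $C=V(H')$, viewed in $J$. Let $M$ be any solution, and let $s_a$ be the sign of $\tau_a(M)-\tau_a(M_0)$. Agents of the sets $P_v$ have the smallest possible cutoff in $M_0$, so their signs are nonnegative.

Suppose that $a\in P_v$ has sign $+1$. Its edges have changed and their number has not, so it has a new edge. By Lemma 3.2, the other end of this edge has sign $-1$ and so lies in no set $P_w$. The edge is therefore ranked below the third entry in Table 1. Thus $a$ accepts, in $M$, all edges to $P_w$ for every neighbour $w$ of $v$.

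If some $b\in P_w$ also had sign $+1$, then by (1) an edge $ab$ would belong to $M\setminus M_0$. This contradicts Lemma 3.2. Consequently
$$C=\{v:\text{every agent of }P_v\text{ has sign }0\}$$
is a vertex cover of $H'$. For $v\in C$, Lemma 3.2 shows that the agents of $P_v$ keep all their edges. The $2d^2$ pairs of $M_0$ in $P_v\times Q_v$ each cost at least $|Z|$. So $\operatorname{cost}(M)\ge W|C|\ge U\operatorname{vc}(H)$. ∎

**Theorem 5.5.** *Let $c(n)$ be nondecreasing and computable in time $n^{O(1)}$, with $1\le c(n)\le n-1$. Consider minimum egalitarian cost on instances with complete lists and uniform capacity $c(n)$ that admit a stable matching.*

1. *If $c(n)\le n^{1-\delta}$ for a fixed $\delta>0$, then under the Unique Games Conjecture approximation within any constant factor below 2 is NP-hard.*
2. *Under Gap-ETH there is an $\varepsilon_0>0$ such that, if $c(n)=o(n/\sqrt{\log n})$, no $(1+\varepsilon_0)$-approximation runs in time $2^{o(\kappa)}$. In particular, there is no polynomial-time approximation scheme.*

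*Proof.* In both cases $\kappa(n)\to\infty$. Given $H$ and a small fixed $\eta$, apply Lemma 5.4 with the least even $n$ such that $\kappa(n)\ge32\nu/\eta^2$.

In case 1, $n$ is polynomial in $\nu$. The two cases of Theorem 2.7 give $\mathrm{OPT}/U\le(\frac12+25\eta)\nu$ and $\mathrm{OPT}/U\ge(1-\eta)\nu$. The ratio of these bounds tends to 2 as $\eta\to0$.

In case 2, monotonicity of $c$ gives $\kappa(n)\le4\kappa(n-2)=O(\nu)$. Also $\log n=o(\kappa(n))$. So the reduction and the assumed algorithm together take time $2^{o(\nu)}$. The cost returned, divided by $U$, lies between $\operatorname{vc}(H)$ and $(1+\varepsilon_0)(\operatorname{vc}(H)+24\eta\nu)$. For sufficiently small $\varepsilon_0$ and $\eta$, this estimates $\operatorname{vc}(H)$ within $\gamma\nu$, contrary to Gap-ETH. ∎

## 6 Conclusion

At a resolution of $\varepsilon n^2$ pairs, every SF instance has only $2^{O(1/\varepsilon)}$ different stable matchings and GSPs, and they can be listed efficiently. On a general acceptability graph, many widely separated solutions are possible only if the graph has room for many disjoint markets, up to the logarithmic losses of Theorem 4.6. For egalitarian cost with complete lists and uniform capacity, these results place the threshold for a polynomial-time approximation scheme at $n/\sqrt{\log n}$, assuming Gap-ETH.

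Several questions remain. The best polynomial-time ratio is open for capacities that are $n^{1-o(1)}$ but $o(n/\sqrt{\log n})$. We do not know the exact logarithmic factors in Theorem 4.6. Our polynomial-time guarantees are too coarse for objectives with a small range, such as the number of first choices considered in [10], and our arguments do not cover ties. Finally, the proved constants are far too large for practical use, so it would be useful to measure how many classes Algorithm 1 needs on realistic instances.
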